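# Shared-Gate Mamba Dynamics near Consensus: Emergent Softmax Attention, and a Two-Thirds Law for Random Prompts on an Arc

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the end-to-end attention, or rollout, of a deep Mamba stack on long prompts. We use the spherical model with gates shared across channels and positive interactions, in which the first token is known to attract all others. We identify an explicit speed, depending on token content, that governs the reach of this attraction. We then show that if all tokens lie within ε of the first, the whole softmax-free stack acts as a single softmax attention layer, at large depths up to nearly $\epsilon^{-5/2}$. Its logits are a positional term minus prefix sums of the speed. Finally, we take independent tokens on a fixed, sufficiently short arc along which the speed varies, such as random binary prompts. As the depth $t$ tends to infinity, the rollout beyond the reach of the first token condenses on isolated sinks, spaced of order $t^{2/3}$ apart. We identify the limit law, whose marginal is Chernoff's distribution. All results hold in every dimension, for discrete layers and for continuous depth.

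## 1 Introduction

Softmax attention makes the tokens of a prompt compete for a fixed amount of weight. In trained transformers a few tokens, called attention sinks, receive much of it [22], and experiments connect this to the softmax normalization [14].

Mamba [13] replaces attention by a selective scan. One layer can be written as masked linear attention [2, 8]. It contains no softmax, and its memory fades exponentially. Sinks have nevertheless been observed in Mamba models [17, 20].

Token dynamics [11, 18] gives a way to study this. Nguyen et al. [20] modeled a deep Mamba stack as a flow on the sphere. For shared gates they proved, under symmetry and positivity conditions, that all tokens of a generic prompt of fixed length align with the first up to sign. They proposed this as the source of sinks. Cheng et al. [6] showed that, with positive interactions, a depth linear in the length suffices for alignment. Neither result determines where a deep stack attends when the prompt is too long to have collapsed.

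### 1.1 Our Contributions

We study the rollout [1], the matrix that expresses the output tokens as combinations of the input tokens. Throughout, gates are shared across channels, weights are shared across layers, and interactions are positive (Assumption 2.1).

- **A speed for first-token attraction.** We attach a speed $v(x)$ to each token and bound the reach of the first token from both sides. When the first token is the slowest, the bounds match (Theorem 3.2).
- **Depth creates a softmax.** For every prompt within ε of its first token, the rollout is an explicit softmax up to an error $O((t^{-1/2}+\epsilon^5t^2)\log^2t)$, uniformly in length and dimension (Theorem 3.3).
- **Sinks form spontaneously.** For independent tokens on a fixed short arc with nondegenerate speeds, we determine the scaling limit of the rollout as $t\to\infty$. Sinks appear at spacing $t^{2/3}$, and tokens collapse at rate $t^{-1/3}$ (Theorem 3.5).

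**Linearization gives the wrong answer on long prompts.** The dynamics linearized at consensus is a convolution, whose rollout is a Gaussian bump of width $\sqrt t$. But a perturbation of size ε changes the speed by order ε, and this effect dominates once $t\gg\epsilon^{-2}$. The relevant nonlinear model is Burgers' equation. Unlike that equation, Mamba is not given by a conservation law, so errors are produced at every scale of depth.

**Our analytical framework.** We represent the rollout by a random walk along which the token value is a martingale. We compare Mamba with a selective scan that is exactly solvable. For random prompts, a multiscale argument shows that the conservation errors only renormalize two constants.

**Organization.** Section 2 defines the model, Section 3 states the results, and Section 4 applies them to sinks. Appendix A discusses earlier work, and Appendix B contains all proofs.

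## 2 Mamba Dynamics and Its Rollout

### 2.1 Background: the S6 layer with shared gates

Let $x_1,x_2,\ldots\in\mathbb S^{D-1}$ be the tokens. By causality the length of the prompt plays no role, so we take it to be infinite. The weights are a matrix $S\in\mathbb R^{D\times D}$, a vector $\alpha\in\mathbb R^D$ and a number $a>0$. Put

$$\Delta(x)=\ln(1+e^{\langle\alpha,x\rangle}),\qquad \rho(x)=e^{-a\Delta(x)},\qquad q(x)=\langle x,Sx\rangle .$$

A layer with residual step $h\in(0,1]$ and normalization acts by

$$x_l(t+h)=\frac{x_l+h\sum_{j\le l}A_{lj}x_j}{\big|x_l+h\sum_{j\le l}A_{lj}x_j\big|},\qquad A_{lj}=\langle x_l,Sx_j\rangle\,\Delta(x_j)\prod_{k=j+1}^{l}\rho(x_k). \tag{1}$$

The depth $t$ ranges over $h\mathbb N$. We also allow $h=0$, meaning the limiting flow $\dot x_l=\mathbf P_{x_l}(\sum_jA_{lj}x_j)$ of [20], where $\mathbf P_x$ is the tangent projection. The proofs are unchanged if $\Delta(x_j)$ is replaced by $\Delta(x_l)$, as in [20, (11)].

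**Assumption 2.1.** For some $B\ge1$ we have $\|S\|,|\alpha|,a,a^{-1}\le B$. The prompt lies in a closed, spherically convex set $K$ such that $\langle x,Sy\rangle\ge1/B$ for all $x,y\in K$.

This is the positive angle condition of [20, Proposition 3.7] with a margin. It suffices to check it on pairs of prompt tokens and let $K$ be their spherical convex hull. The matrix $S$ may be nonsymmetric and of low rank. Constants $C,c>0$ depend only on $B$ and may change from line to line.

### 2.2 Rollout and speed

Equation (1) writes each new token as a nonnegative combination of the old ones. Multiply these coefficient matrices over all layers up to depth $t$, and normalize each row of the product to sum to one. The result is the **rollout** $R(t)$. Thus $x_l(t)$ is the unit vector in the direction of $\sum_jR_{lj}(t)x_j(0)$.

Define the **speed** and the **diffusivity** of a token by

$$v(x)=\frac{q\Delta\rho}{(1-\rho)(1-\rho+hq\Delta)},\qquad \sigma^2(x)=v\,\frac{1+\rho}{1-\rho}-hv^2 . \tag{2}$$

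Since $1/v=4\sinh^2(a\Delta/2)/(q\Delta)+h(e^{a\Delta}-1)$, a larger gate at fixed $q$ gives a slower token.

## 3 Theoretical Results for Long Prompts

**Observation 3.1.** Informally, under Assumption 2.1 a token $x$ sends its content down the prompt at speed $v(x)$. A slow stretch followed by a fast one opens a gap. The theorems below show, near consensus, that the few tokens at such a junction fill the whole gap.

### 3.1 The First Token Attracts at an Explicit Speed

**Theorem 3.2 (Reach of the first token).** *Suppose Assumption 2.1 holds, and let $v_-$ and $v_+$ be the minimum and maximum of $v$ on $K$. Let $t\ge1$ and $z\ge0$.*

1. *If $l\le v_-t-z\sqrt t$, then $R_{l1}(t)\ge1-Ce^{-cz}$.*
2. *If $l\ge2+v_+t+z\sqrt t$, then $R_{l1}(t)\le Ce^{-cz}$.*
3. *If $R_{l1}(t)\ge1-\eta$ with $\eta\le c$, then $l\le(v(x_1)+C\eta)t+C\sqrt t$.*

So if $v(x_1)=v_-$, the depth at which $R_{L1}$ first reaches $1-\eta$ is $(1+O(\eta)+o(1))L/v(x_1)$ as $L\to\infty$. If $v$ is constant on $K$, then $R_{L1}$ rises from near 0 to near 1 within $O(\sqrt L)$ of depth $L/v$.

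### 3.2 Near Consensus, the Stack Is One Softmax Layer

Write $v=v(x_1)$ and $\sigma^2=\sigma^2(x_1)$. For every integer $j\le l$, including $j\le0$, define the logit

$$\Lambda_{lj}=-\frac{(l-j-vt)^2}{2\sigma^2t}-\frac1{\sigma^2}\sum_{k=2}^{j}\big(v(x_k(0))-v\big), \tag{3}$$

where the sum is empty for $j\le1$. Take the softmax over $j$, and give the first token the weight of all positions $j\le1$:

$$\mathrm{Att}_{lj}=\frac{e^{\Lambda_{lj}}}{\sum_{i\le l}e^{\Lambda_{li}}}\quad(2\le j\le l),\qquad \mathrm{Att}_{l1}=\frac{\sum_{j\le1}e^{\Lambda_{lj}}}{\sum_{i\le l}e^{\Lambda_{li}}}.$$

**Theorem 3.3 (Emergent softmax).** *Suppose Assumption 2.1 holds and $|x_j(0)-x_1|\le\epsilon$ for all $j$. For $t\ge2$ put $\eta=(t^{-1/2}+\epsilon^5t^2)\log^2t$. Then, for every $l$,*

$$\sum_{j=1}^l\big|R_{lj}(t)-\mathrm{Att}_{lj}\big|\le C\eta,\qquad \Big|x_l(t)-\sum_{j=1}^l\mathrm{Att}_{lj}\,x_j(0)\Big|\le C\epsilon\eta .$$

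**Remark 3.4 (The regime is strongly nonlinear).** The prompt may oscillate arbitrarily from token to token. Over the relevant positions the prefix sum in (3) can vary by order $\epsilon^2t$. This can be almost as large as $\epsilon^{-1/2}$ while $\eta$ is still small, so the theorem covers the passage from diffuse to hard attention.

### 3.3 Random Prompts on an Arc Obey a Two-Thirds Law

Let $W$ be a standard two-sided Brownian motion, and set

$$G(y)=\operatorname*{arg\,max}_{z\in\mathbb R}\ \{W(z)-(z-y)^2\}.$$

For each $y$ the maximizer is almost surely unique, and $G(y)-y$ has Chernoff's distribution. The function $G$ is a nondecreasing step function with finitely many jumps on bounded intervals [3, 12].

**Theorem 3.5 (Spontaneous sinks).** *There is $\epsilon_0=\epsilon_0(B)>0$ with the following property. Suppose Assumption 2.1 holds, with $K$ an arc of a great circle of length $\epsilon\in(0,\epsilon_0]$. Let the tokens be independent and identically distributed in $K$, with $\operatorname{Var}v(x_1)\ge\epsilon^2/B$. Then there are deterministic constants*

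$$v_\infty=\mathbb Ev(x_1)+O(\epsilon^{6/5}),\qquad \varsigma=\sqrt{\operatorname{Var}v(x_1)}+O(\epsilon^{6/5})>0$$

*such that the following holds. Put $\ell=(2\varsigma t)^{2/3}$, take any positions $l_t\ge Ct$, and write $l(y)=l_t+\lfloor y\ell\rfloor$. As $t\to\infty$,*

$$\sum_jR_{l(y),j}(t)\,\delta_{(j-l_t+v_\infty t)/\ell}\ \longrightarrow\ \delta_{G(y)},\qquad \frac t\ell\Big(v\big(x_{l(y)}(t)\big)-v_\infty\Big)\ \longrightarrow\ y-G(y),$$

*jointly in distribution for any finite set of values $y$. Measures carry the weak topology.*

The weights and the law of the tokens are fixed here, and only the depth grows. For example, take $S=I$, $\alpha\ne0$ and $D\ge2$, and draw each token by a fair coin from two nearby points on an arc along which $\langle\alpha,x\rangle$ has nonzero derivative.

**Proof strategy.** The argument has four steps.

*Step 1 (a solvable scan).* A scan with an affine forget gate has a rollout that is exactly a softmax. Mamba follows this scan over a depth $\epsilon^{-2}$. Chaining such intervals proves Theorem 3.3.

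*Step 2 (almost conservation).* On an arc, an energy estimate shows that sums of tokens are conserved up to a quadratic error. It also shows, with no upper limit on depth, that the rollout sits on approximate maximizers of the logits.

*Step 3 (decay).* An induction over dyadic depths shows that the amplitude of a random prompt is $O(t^{-3/10})$.

*Step 4 (renormalization).* Because $3/10>1/4$, the conservation errors are summable over scales. The prefix sums therefore still converge to a Brownian motion, with a corrected mean and variance.

## 4 An Application: Where Attention Sinks Form

At consensus the one-layer coefficients are $A_{lj}=q\Delta\rho^{\,l-j}$, which are smallest at $j=1$. Alignment alone therefore does not make the first token a sink within a layer. The sinks described here belong to the composed map.

**The first token.** In Theorem 3.3 it collects the softmax weight of every position before the start of the prompt. Suppose all later tokens have speed $v+\theta$, with $|\theta|$ of order ε, and let $\epsilon^2t$ be large while $\eta$ is small. Maximizing (3) gives two cases.

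- If $\theta<0$, the first token dominates the rows up to $l\approx(v+\theta/2)t$.
- If $\theta>0$, it dominates up to $l\approx vt$. Rows well inside $(vt,(v+\theta)t)$ attend to the first $O(1/\theta)$ tokens, which form a joint sink.

**Interior tokens.** In Theorem 3.5 no position is special. Yet $G$ is a step function, so runs of order $t^{2/3}$ consecutive outputs all read from one window of $o(t^{2/3})$ inputs. A varying speed is necessary for this. If $v$ is constant on $K$, Lemma B.3 places row $l$ within $O(\sqrt t)$ of $l-vt$, and the limiting map on the same scale is the identity.

## 5 Conclusion and Limitation

In shared-gate Mamba with positive interactions, one function $v$ controls the reach of the first token. Near consensus, its prefix sums are the logits of a softmax created by depth. For random prompts on a short arc, its fluctuations produce sinks with an exact scaling law.

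**Limitation.** We do not treat channel-dependent gates, interactions of both signs, or the convolutions and projections of a full Mamba block. Theorem 3.3 has an upper limit on depth. Theorem 3.5 has none, but its energy estimate needs the tokens to lie on an arc. The rollout records mixing coefficients rather than derivatives. We report no experiments.

## References

1. S. Abnar, W. Zuidema. Quantifying attention flow in transformers. ACL, 2020.
2. A. Ali, I. Zimerman, L. Wolf. The hidden attention of Mamba models. arXiv:2403.01590.
3. M. Avellaneda, W. E. Statistical properties of shocks in Burgers turbulence. Comm. Math. Phys. 172, 1995.
4. P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.
5. M.-C. Chang, T. Y. Tsai, D. Wertheimer, F. X.-F. Ye, A. Yu. Rethinking Mamba-3 integration rules. arXiv:2611.39862.
6. A. Cheng, A. Eslamian, J. Cheng, M. Zargham, Q. Cheng. Finite-depth analysis and simple training-free tangent-step control for Mamba. arXiv:2612.49810.
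7. B. D. Chowdhury. Lost in the middle at birth: an exact theory of transformer position bias. arXiv:2603.10123.
8. T. Dao, A. Gu. Transformers are SSMs. ICML, 2024.
9. A. Doelman, B. Sandstede, A. Scheel, G. Schneider. The dynamics of modulated wave trains. Mem. Amer. Math. Soc. 199, 2009.
10. G. Eyink, T. Drivas. Spontaneous stochasticity and anomalous dissipation for Burgers equation. J. Stat. Phys. 158, 2015.
11. B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on transformers. arXiv:2312.10794.
12. P. Groeneboom. Brownian motion with a parabolic drift and Airy functions. Probab. Theory Related Fields 81, 1989.
13. A. Gu, T. Dao. Mamba: linear-time sequence modeling with selective state spaces. COLM, 2024.
14. X. Gu et al. When attention sink emerges in language models: an empirical view. ICLR, 2025.
15. H. Herasimchyk, R. Labryga, T. Prusina, S. Laue. A structural theory of position bias in transformers. arXiv:2602.16837.
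16. E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. Comm. Pure Appl. Math. 3, 1950.
17. Y. Jiang, B. Zhang. A circuit, not the circuit: non-unique causal localisation of the Mamba-2 state sink. arXiv:2606.00930.
18. N. Karagodin, Y. Polyanskiy, P. Rigollet. Clustering in causal attention masking. NeurIPS, 2024.
19. D. Levi, O. Ragnisco, M. Bruschi. Continuous and discrete matrix Burgers' hierarchies. Nuovo Cimento B 74, 1983.
20. T. T. Nguyen, M.-K. Nguyen-Nhat, D.-T. Pham, H.-S. Do, T. M. Nguyen, T. N. Vo. First-token attraction in Mamba dynamics. arXiv:2611.08303.
21. T. N. Vo et al. Demystifying the token dynamics of deep selective state space models. arXiv:2410.03292.
22. G. Xiao et al. Efficient streaming language models with attention sinks. ICLR, 2024.

# Appendix

## A Related Works

**Token dynamics of Mamba.** Vo et al. [21] study scalar tokens without normalization. The spherical model and the positivity condition are from [20]. The closest quantitative work is [6], which uses the conic hull of the prompt and multi-hop paths for a projected Euler scheme. It allows layer-dependent weights and proves that linear depth suffices. Theorem 3.2 identifies the constant for (1) when the first token is the slowest. Chang et al. [5] derive a Volterra limit at bounded depth, with frozen gates and vanishing decay per token. Here the decay is fixed, the gates evolve, and the depth grows.

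**Rollout.** Position bias in transformer rollouts is analyzed in [7, 15]. The positions selected in Theorems 3.3 and 3.5 depend on content, through the feedback between tokens and gates.

**Burgers' equation.** Several tools below are adapted from this subject. These are the Cole–Hopf transform and the variational formula [16], the lattice form of that transform [19], and backward martingales [10]. Burgers' equation is also a classical modulation equation [9]. The process $G$ and the exponent $2/3$ are known for that equation with white-noise data [3, 12]. Our contribution is to derive these structures for the Mamba rollout, and in Theorem 3.5 to do so at fixed amplitude and unbounded depth.

## B Proofs

**Notation.** Write $\partial f(s)=(f(s+h)-f(s))/h$ and $\int_0^tf=h\sum_{0\le s<t}f(s)$. For $h=0$, read derivatives, integrals and continuous-time chains; the proofs are the same. Put $\nabla f_i=f_i-f_{i-1}$ and $\delta_t=(1+t)^{-1/2}$. An unmarked norm is the supremum over positions, or the corresponding operator norm. We use $\mathbf P,\mathbf E$ for auxiliary walks and $\mathbb P,\mathbb E$ for random prompts.

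### B.1 The Dynamics as an Averaging System

Fix $x_*\in K$, put $e=Sx_*$, and use the coordinate $u=x/\langle e,x\rangle$. It maps $K$ onto a convex set $U$. This map and its inverse have bounded derivatives, and we regard $\rho$ and $v$ as functions on $U$. Dividing (1) by its inner product with $e$ gives $\partial u=\mathcal L[u]u$, where

$$(\mathcal L[u]f)_l=\sum_{k\ge1}r_k(f_{l-k}-f_l),\qquad r_k=\frac{\kappa(u_l,u_{l-k})\pi_k}{1+h\sum_{i\ge0}\kappa(u_l,u_{l-i})\pi_i},\qquad \pi_k=\prod_{i=0}^{k-1}\rho(u_{l-i}), \tag{4}$$

except that terms reaching positions $\le0$ are absent. Here $\kappa(u,u')=\langle x,Sx'\rangle\Delta(x')\langle e,x'\rangle/\langle e,x\rangle$ is smooth and lies in $[c,C]$.

We call (4) with all terms present, for $u\in U^{\mathbb Z}$, the *bulk dynamics*. We call the original system the *prompt dynamics*, and extend it to $\mathbb Z$ by setting $u_j=u_1$ and using the bulk rates at $j\le1$.

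In both cases each layer is a stochastic matrix. Let $\Pi(t)$ be the product of these matrices. For the prompt dynamics, after merging the columns $j\le1$, each row satisfies

$$R_{lj}(t)\ \propto\ \Pi_{lj}(t)/\langle e,x_j(0)\rangle . \tag{5}$$

In particular $c\,\Pi_{lj}\le R_{lj}\le C\,\Pi_{lj}$.

Let $w_k(u)$ be the bulk rates in the constant state $u$. Summing geometric series gives $\sum kw_k=v$ and $\sum k^2w_k-hv^2=\sigma^2$. Fix $\lambda\in(0,1)$, depending only on $B$, with $\rho\le\lambda^2$.

**Lemma B.1 (Rates).** *The bulk rates at position $l$ satisfy $0\le r_k\le C\lambda^{2k}$, $r_1\ge c$ and $1-h\sum r_k\ge c$. Moreover,*

$$|r_k[u]-r_k[u']|\le C\lambda^k\sum_{i\ge0}\lambda^i|u_{l-i}-u'_{l-i}|, \tag{6}$$

$$\Big|\sum_kkr_k-v(u_l)\Big|^2\le C\sum_kr_k|u_{l-k}-u_l|^2. \tag{7}$$

*The first two derivatives of $w_k$ are $O(\lambda^k)$. At $l\ge2$, the prompt rates satisfy the first three bounds and differ from the bulk rates by $O(\lambda^{k+l})$.*

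*Proof.* All claims but (7) follow directly from (4) and $\pi_k\le\lambda^{2k}$. For (7), telescoping gives

$$|\pi_k-\rho(u_l)^k|\le C\sum_{i<k}\pi_i\,|u_{l-i}-u_l|\,\lambda^{k-i}.$$

Insert this in the numerator and denominator of (4). We obtain $|\sum kr_k-v(u_l)|\le C\sum_i(1+i)\pi_i|u_{l-i}-u_l|$. Since $\pi_i\le Cr_i$ for $i\ge1$, Cauchy–Schwarz gives (7). ∎

**Lemma B.2 (Finite speed).** *If two bulk solutions agree initially on $(l-n,l]$, then*

$$|u_l(t)-u_l'(t)|+\sum_j|\Pi_{lj}(t)-\Pi'_{lj}(t)|\le Ce^{Ct-cn}.$$

*The same holds if one solution follows the prompt dynamics and $n\le l$.*

*Proof.* Use the norm $\|g\|_*=\sup_{i\le l}\lambda^{(l-n-i)/2}|g_i|$. By Lemma B.1, $\mathcal L[u]$ is bounded in this norm, and $\|(\mathcal L[u]-\mathcal L[u'])f\|_*\le C\|f\|\,\|u-u'\|_*$. The correction from the prompt rates has norm at most $C\|f\|$. Initially $\|u-u'\|_*\le C$, so Grönwall's inequality gives $\|u-u'\|_*\le Ce^{Ct}$. It then gives the same bound for $(\Pi-\Pi')f$ whenever $\|f\|\le1$. ∎

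### B.2 The Backward Walk and the First Token

Fix $(l,t)$. Start a walk at $X_t=l$ and run it toward depth 0. From depth $s+h$ to depth $s$, it jumps $k$ places left with probability $hr_k$, using the rates of $u(s)$ at its current position. Then $X_0$ has law $\Pi_{l\cdot}(t)$, and $M_s=u_{X_s}(s)$ is a bounded martingale as $s$ decreases.

Let $d_s=\sum kr_k$ be the drift at this step. The difference $N=l-X_0-\int_0^td_s$ is the final value of a martingale. Since $r_k\le C\lambda^k$,

$$\mathbf Ee^{\theta N}\le e^{C\theta^2t}\qquad(|\theta|\le c). \tag{8}$$

**Lemma B.3.** *For either dynamics, $t\ge1$ and $z\ge0$,*

$$\mathbf P\Big(\Big|l-X_0-\int_0^tv(M_{s+h})\Big|>z\sqrt t\Big)\le Ce^{-cz}.$$

*Proof.* With $i=X_{s+h}$, put

$$\Theta_s=\sum_kr_k|u_{i-k}(s)-u_i(s)|^2+\lambda^i\mathbf 1_{i\ge2},$$

omitting the last term for the bulk dynamics. We have $|M_{s+h}-u_i(s)|\le C\sqrt{\Theta_s}$. Hence $|d_s-v(M_{s+h})|\le C\sqrt{\Theta_s}$ by Lemma B.1.

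Any random vector $Y$ satisfies $\operatorname{Var}Y\ge\mathbf P(Y=0)\,\mathbf E|Y|^2$. The walk stays in place with probability at least $c$. So the bounded process $|M_s|^2+\lambda^{\max(X_s,1)}$ gains at least $ch\Theta_s$ in conditional mean at each step.

It follows that, from any point of the walk, the expected remaining part of $\int\Theta$ is at most $C$. Each term is bounded, so repeated use of Markov's inequality gives $\mathbf P(\int\Theta>z)\le Ce^{-cz}$. Finally $\int\sqrt\Theta\le(t\int\Theta)^{1/2}$, and (8) with $\theta=\pm c/\sqrt t$ controls $N$. ∎

**Proof of Theorem 3.2.** Parts 1 and 2 follow from Lemma B.3 and (5), because $v_-\le v(M_s)\le v_+$.

In part 3 we have $\mathbf P(X_0\ge2)\le C\eta$. The martingale property gives $\mathbf E|M_s-u_1|\le\mathbf E|M_0-u_1|\le C\eta$. Thus each of the events

$$X_0\le1,\qquad \int_0^tv(M_{s+h})\le(v(x_1)+C\eta)t,\qquad l-X_0\le\int_0^tv(M_{s+h})+C\sqrt t$$

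has probability at least $3/4$. Their intersection is nonempty, which proves the claim. ∎

### B.3 The Emergent Softmax

Fix $u_*\in U$ and evaluate $w_k,v,\sigma^2$ there. Let $\mathcal L_0$ be the generator with these constant rates, and let $p_t$ be the law of the total leftward displacement of its walk.

**Lemma B.4 (Free kernel).** *For $0\le\theta\le c$ and $m=0,1,2$,*

$$|\nabla^mp_t(k)|\le C\delta_t^{m+1}e^{C\theta^2t-\theta|k-vt|}. \tag{9}$$

*For $t\ge C$ and $|k-vt|\le ct$,*

$$p_t(k)=\frac{1}{\sqrt{2\pi\sigma^2t}}\exp\Big(-\frac{(k-vt)^2}{2\sigma^2t}+O\Big(t^{-1/2}+\frac{|k-vt|^3}{t^2}\Big)\Big). \tag{10}$$

*Proof.* The generating function is $e^{t\chi(\zeta)}=\big(1+h\sum_kw_k(e^{\zeta k}-1)\big)^{t/h}$. Uniformly in $h$, the function $\chi$ is analytic near 0, with $\chi(\zeta)=v\zeta+\sigma^2\zeta^2/2+O(|\zeta|^3)$ and $\sigma^2\ge c$.

For small real $\theta$, the tilted one-step law has mass at least $c$ at 0 and at least $ch$ at 1. Hence $|e^{t\chi(\theta+i\omega)}|\le e^{t\chi(\theta)-ct\omega^2}$ for $|\omega|\le\pi$. Insert this in

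$$\nabla^mp_t(k)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^\zeta)^me^{t\chi(\zeta)-\zeta k}\,d\omega,\qquad \zeta=\pm\theta+i\omega,$$

to obtain (9).

For (10), choose the real part $\theta$ so that $\chi'(\theta)=k/t$. Expansion at $\omega=0$ gives $p_t(k)=(2\pi t\chi''(\theta))^{-1/2}e^{t\chi(\theta)-\theta k}(1+O(t^{-1/2}))$. Now expand in $y=k/t-v$ and use $|y|\le t^{-1/2}+t|y|^3$. ∎

Suppose $\|u(0)-u_*\|\le\epsilon\le c$. Let $b$ be the affine function with $b(u_*)=0$ whose gradient is that of $v/\sigma^2(u_*)$ at $u_*$. Define $Z(0)$, up to a constant factor, by $Z_{j-1}/Z_j=1+b(u_j(0))$. Put

$$Z(t)=p_t*Z(0),\qquad \bar\Pi_{lj}(t,s)=\frac{p_{t-s}(l-j)Z_j(s)}{Z_l(t)},\qquad \bar u(t)=\bar\Pi(t,0)u(0).$$

**Lemma B.5 (A solvable scan).** *The matrices $\bar\Pi$ are the evolution operators of the averaging system $\partial\bar u=\bar{\mathcal L}\bar u$ whose rates at position $l$ are*

$$\bar r_k=\frac{w_k\bar\pi_k}{1+h\sum_{i\ge1}w_i(\bar\pi_i-1)},\qquad \bar\pi_k=\prod_{i=0}^{k-1}\big(1+b(\bar u_{l-i})\big).$$

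*Proof.* The matrices are stochastic and compose correctly. Since $b$ is affine,

$$1+b(\bar u_l(t))=\frac{\sum_jp_t(l-j)Z_{j-1}(0)}{Z_l(t)}=\frac{Z_{l-1}(t)}{Z_l(t)}.$$

Thus $\bar\pi_k=Z_{l-k}(t)/Z_l(t)$, and $h\bar r_k=\bar\Pi_{l,l-k}(t+h,t)$. ∎

For the prompt dynamics, operators below act on sequences that are constant on $j\le1$. Both $\Pi$ and $\bar\Pi$ preserve this class.

**Lemma B.6 (Comparison).** *For either dynamics and $t\le2\epsilon^{-2}$,*

$$\|\Pi(t)-\bar\Pi(t,0)\|\le C\delta_t\log(2+t),\qquad \|\nabla u(t)\|\le C\epsilon\,\delta_t\log(2+t).$$

*Proof.* Let $E(t)$ be the first norm. Then $\|u(t)-\bar u(t)\|\le\epsilon E(t)$.

*Smoothing.* The function $\log Z(s)$ is $C\epsilon$-Lipschitz, and $\epsilon\le C\delta_{t-s}$. Normalize $Z(s)$ to equal 1 at $\lfloor l-v(t-s)\rfloor$. Then $Z_l(t)\ge c$ by Jensen's inequality. Applying (9) with $\theta=C\epsilon+c\delta_{t-s}$ to numerator and denominator gives

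$$\|\nabla^m\bar\Pi(t,s)g\|\le C\delta_{t-s}^m\min\big(\|g\|,\ \delta_{t-s}\|g\|_{\ell^1}\big),\qquad m=0,1,2. \tag{11}$$

*The boundary.* Let $f(t)=\Pi(t)f(0)$ with $\|f(0)\|\le1$. Write $\partial f=\mathcal L[u]f+\psi$, where $\mathcal L$ uses the bulk rates. For the bulk dynamics $\psi=0$.

For the prompt dynamics, $\psi$ is supported on $l\ge2$, and $|\psi_l|\le C\lambda^l\max_{j\le l}|f_j-f_1|$. Along the walk, the mean of $\lambda^{-X/2}\mathbf 1_{X\ge2}$ contracts by a factor $1-ch$ at each step. Hence $|f_j(s)-f_1|\le2\lambda^{-j/2}e^{-cs}$, and $\|\psi(s)\|_{\ell^1}\le Ce^{-cs}$.

Let $\tilde f$ solve $\partial\tilde f=\bar{\mathcal L}\tilde f+\psi$ with $\tilde f(0)=f(0)$. Duhamel's formula and (11) give

$$\|\nabla^m\tilde f(t)\|\le C\delta_t^m,\qquad \|\tilde f(t)-\bar\Pi(t,0)f(0)\|\le C\delta_t .$$

*Consistency.* By (6), $\|(\mathcal L[u]-\mathcal L[\bar u])\tilde f\|\le C\epsilon E(s)\delta_s$ at depth $s$. Both $r_k[\bar u]$ and $\bar r_k$ are within $C\epsilon\lambda^k$ of $w_k$. In the constant state $\bar u_l$, the drift of the solvable scan is

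$$\chi'\big(\log(1+b(\bar u_l))\big)=v+\sigma^2b(\bar u_l)+O(\epsilon^2)=v(\bar u_l)+O(\epsilon^2).$$

So the two drifts differ by $O(\epsilon^2+\|\nabla\bar u\|)=O(\epsilon\delta_s)$. Writing $\tilde f_{l-k}-\tilde f_l=-k\nabla\tilde f_l+O(k^2\delta_s^2)$, we get $\|(\mathcal L[\bar u]-\bar{\mathcal L})\tilde f\|\le C\epsilon\delta_s^2$.

*Conclusion.* We have $\partial(f-\tilde f)=\mathcal L[u](f-\tilde f)+(\mathcal L[u]-\bar{\mathcal L})\tilde f$, and $I+h\mathcal L[u]$ is a contraction. Therefore

$$E(t)\le C\delta_t+C\epsilon\int_0^t\big(\delta_sE(s)+\delta_s^2\big).$$

Since $\epsilon\int_0^t\delta_s\le C$, Grönwall's inequality gives $E(t)\le C\delta_t+C\epsilon\log(2+t)$. This is the first claim. The second follows from $\|\nabla u\|\le\|\nabla\bar u\|+2\epsilon E$. ∎

**Proof of Theorem 3.3.** Take $u_*=u_1$. Changing $\eta$ by a constant factor, we may enlarge ε so that $\|u(0)-u_*\|\le\epsilon$ and $\epsilon\ge t^{-1/2}$. We may also assume $\eta\le c$, since otherwise the claims are trivial. Note that $\epsilon\log^2t\le\eta$.

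*Step 1: chaining.* Split $[0,t]$ into $N\le C\epsilon^2t$ intervals of lengths $\tau_n\in[\epsilon^{-2}/2,2\epsilon^{-2}]$. Build $Z^{(n)}$ and $\bar\Pi^{(n)}$ from the true state at the start of interval $n$. By Lemma B.6,

$$\|\Pi(t)-\bar\Pi^{(N)}\cdots\bar\Pi^{(1)}\|\le CN\epsilon\log t\le C\eta .$$

At the end of each interval, the true and solvable states differ by $O(\epsilon^2\log t)$. Hence

$$V_n=\log Z^{(n+1)}-\log\big(p_{\tau_n}*Z^{(n)}\big)$$

is $C\epsilon^2\log t$-Lipschitz. The product of the $\bar\Pi^{(n)}$ gives a path $l=i_N,\ldots,i_0$ a probability proportional to

$$Z^{(1)}_{i_0}\ \prod_{n=1}^Np_{\tau_n}(i_n-i_{n-1})\ \exp\sum_{n=1}^{N-1}V_n(i_n). \tag{12}$$

*Step 2: removing the last factor.* Put $T=\epsilon N^{-1}\sum_n|i_n-i_{n-1}-v\tau_n|$. By (9) and convexity, $\mathbf Ee^T\le C$ under (12). The path stays within $NT/\epsilon$ of the line of slope $v$ through $(l,t)$. So $\sum_nV_n(i_n)$ differs from a constant by at most

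$$CN^2\epsilon\log t\,(1+T)\le C\eta(1+T).$$

Deleting this factor and renormalizing therefore changes the law by $O(\eta)$ in total variation. After the deletion, $i_0$ has law proportional to $p_t(l-j)Z^{(1)}_j$.

*Step 3: the logits.* Let $n=C_1\epsilon t\sqrt{\log t}$ with $C_1$ large. Normalize $Z^{(1)}$ to equal 1 at $\lfloor l-vt\rfloor$. The total weight is then at least $e^{-C\epsilon\sqrt t}$. An exponential moment bound with parameter $\epsilon\sqrt{\log t}$ shows that the positions with $|l-j-vt|>n$ have probability at most $C/t$. The same argument applies to the softmax of (3).

The increments of $\log Z^{(1)}$ equal those of the second term of (3) up to $O(\epsilon^2)$. So, by (10), on the remaining positions the two sets of weights are proportional up to a factor

$$\exp O\big(t^{-1/2}+n^3/t^2+\epsilon^2n\big)=\exp O(\eta).$$

By (5), passing from $\Pi$ to $R$ costs $O(\epsilon)$. This proves the first claim. The second follows because all tokens are within $C\epsilon$ of $x_1$, and their convex combinations have norm $1-O(\epsilon^2)$. ∎

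### B.4 Almost Conservation on an Arc

From now on $K$ is an arc, so $U$ is a segment. We identify it with a real interval and use the bulk dynamics.

**Lemma B.7.** *Suppose $\|u(0)-m\|\le\beta\le c$ with $m\in U$. Evaluate $v,v',w_k,p_t$ at $m$, and put $g=v'\,(u-m)$.*

*(a) For $t\ge1$ and every interval $I$,*

$$\Big|\sum_{i\in I}\big(u(t)-p_t*u(0)\big)_i\Big|\le C\beta^2(t+|I|).$$

*(b) Let $t\ge\beta^{-2}$. Choose $\Psi(0)$ with $\nabla\Psi(0)=g(0)$, and put $F(j)=\Psi_j(0)+(l-vt-j)^2/(2t)$. The walk from $(l,t)$ satisfies*

$$\mathbf EF(X_0)-\min F\le C\big(\beta^3t\log(1/\beta)+\beta\sqrt t\big).$$

*(c) For $t\ge\beta^{-2}$, we have $|t\,g_l(t)-\mathbf E(l-vt-X_0)|\le C\beta^2t$.*

*Proof.* We first derive two balance laws. Let $\Phi(u)$ be $u-m$ or $(u-m)^2$. Define

$$\Phi_k(u)=\int_m^u\big(w_k(y)-w_k(m)\big)\Phi'(y)\,dy,\qquad J^\Phi_l=\sum_{k\ge1}\sum_{i=0}^{k-1}\Phi_k(u_{l-i}),\qquad \mathcal D_l=\sum_k\lambda^k|u_{l-k}-u_l|^2 .$$

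Use (6) to compare $r_k$ with $w_k(y)$ for $y$ between $u_l$ and $u_{l-k}$. This gives

$$\mathcal L[u]\Phi(u)=\mathcal L_0\Phi(u)-\nabla J^\Phi+O\big(\sup|\Phi'|\ \mathcal D\big),$$

where the supremum is over $[m-\beta,m+\beta]$. For $\Phi=u-m$ it reads

$$\partial u=\mathcal L_0u-\nabla J+O(\mathcal D),\qquad |J|\le C\beta^2,\qquad v'J=\tfrac12g^2+O(\beta^3+\beta\|\nabla u\|). \tag{13}$$

For $\Phi=(u-m)^2$ we have $|J^\Phi|\le C\beta^3$. The variance bound in the proof of Lemma B.3 gives

$$\partial\Phi\le\mathcal L_0\Phi-\nabla J^\Phi+C\beta\mathcal D-c|\nabla u|^2. \tag{14}$$

*Energy estimate.* Take $n\ge\max(\beta t,\sqrt t,C)$ and $\omega_i(s)=\operatorname{sech}((i-i_0-vs)/n)$. Then

$$|\partial\omega+\mathcal L_0^*\omega(s+h)|\le C\omega/n^2,\qquad \sum|\nabla\omega|\le2,\qquad \sum\omega\mathcal D\le C\sum\omega|\nabla u|^2 .$$

Multiply (14) by $\omega(s+h)$ and sum by parts. For small $\beta$ the term $C\beta\mathcal D$ is absorbed, and

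$$\int_0^t\sum_i\omega_i\mathcal D_i\le C\big(\beta^2n+\beta^2t/n+\beta^3t\big)\le C\beta^2n. \tag{15}$$

*Part (a).* Apply Duhamel's formula to (13) and sum over $I$. At depth $s$ the test function is $\varphi_i=\sum_{l\in I}p_{t-s-h}(l-i)$. Its total variation is at most 2, so $J$ contributes $O(\beta^2t)$. Also $\varphi\le C\omega$ if $i_0\in I$ and $n=C(t+|I|)$. Hence (15) bounds the contribution of $\mathcal D$.

*Part (b).* Extend $\Psi$ to all depths by $\nabla\Psi=g$. Choose the additive constants so that

$$\mathcal E=\partial\Psi-\mathcal L_0\Psi+v'J$$

vanishes at $\lfloor l-v(t-s)\rfloor$. By (13), $\nabla\mathcal E=O(\mathcal D)$. Taking $n=\beta t$ and $i_0=l-vt$, we get

$$|\mathcal E_i(s)|\le Ce^{|i-l+v(t-s)|/n}\sum_k\omega_k\mathcal D_k .$$

Consider any backward walk from $(l,t)$ with rates $w_k+O(\beta\lambda^k)$, and write its drift as $v+y_s$. Then $|y_s|\le C\beta$. By (8) and Doob's inequality, $\mathbf E\sup_se^{|X_s-l+v(t-s)|/n}\le C$. So (15) gives $\mathbf E\int|\mathcal E|\le C\beta^3t$ along this walk.

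Lemma B.6, restarted a depth of about $\beta^{-2}$ earlier when necessary, gives $\|\nabla u(s)\|\le C\beta(\delta_s+\beta)\log(1/\beta)$. The generator of the walk, applied to $\Psi$, is $\mathcal L_0\Psi-y_sg+O(\beta\|\nabla u\|)$. Telescoping $\Psi$ along the walk therefore yields

$$\Psi_l(t)=\mathbf E\Big[\Psi_{X_0}(0)+\int_0^t\big(\tfrac12y_s^2-\tfrac12(y_s-g)^2\big)\Big]+O\big(\beta^3t\log(1/\beta)\big), \tag{16}$$

with $g$ evaluated at the position of the walk.

Let $j_0$ minimize $F$. Then $y=(l-vt-j_0)/t=O(\beta)$. Use (16) with the constant rates $(1+y/v)w_k$. This walk has $\mathbf E|X_0-j_0|\le C\sqrt t$, so

$$\Psi_l(t)\le\min F+C\big(\beta^3t\log(1/\beta)+\beta\sqrt t\big).$$

For the true walk, $|y_s-g|\le C\min(\beta,\beta^2+\|\nabla u\|)$. The negative term in (16) is thus absorbed in the error. Also $l-vt-X_0=\int y_s+N$ with $\mathbf EN^2\le Ct$. By Cauchy–Schwarz,

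$$\mathbf E(l-vt-X_0)^2/t\le\mathbf E\int y_s^2+C\beta\sqrt t .$$

So $\mathbf EF(X_0)\le\Psi_l(t)$ up to the stated error, which proves (b).

*Part (c).* The proof of Lemma B.3, using $|M_s-m|^2$, gives $\mathbf E\int\Theta\le C\beta^2$. Moreover $d_s=v+v'(M_{s+h}-m)+O(\beta^2+\sqrt{\Theta_s})$. Take expectations, and use $\mathbf EM_s=u_l(t)$ and $\beta\sqrt t\le\beta^2t$. ∎

### B.5 Decay of a Random Prompt

Assume the hypotheses of Theorem 3.5. Extend the prompt to an i.i.d. sequence on $\mathbb Z$ and run the bulk dynamics. Each $u(s)$ is then stationary; let $m_s$ be its mean. For small $\epsilon_0$, the variance hypothesis gives $\operatorname{Var}u_0(0)\ge c\epsilon^2$ and $|v'|\ge c$ on $U$. Orient $U$ so that $v'>0$.

We use Lemma B.2 to *localize*. To study positions in $[-n,n]$ over a further depth at most $n$, we may replace the state outside $[-Cn,Cn]$ by a constant, at a cost of $e^{-n}$.

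Fix a depth $\tau_0\in[1/\epsilon,2/\epsilon]$, and call the depths $\tau=2^k\tau_0$ *scales*. Put $\tau^-=\tau/2$, except that $\tau_0^-=0$. Define

$$\beta_\tau=\epsilon^{3/5}\tau^{-3/10},\qquad \mu_\tau=\beta_\tau^2\tau=\epsilon^{6/5}\tau^{2/5},\qquad Y_\tau(n)=\max_{|i|\le n}|u_i(\tau)-m_\tau| .$$

We will prove that every scale satisfies

$$\|Y_\tau(\tau)\|_{L^{80}}\le\beta_\tau. \tag{17}$$

By stationarity, (17) implies $\|Y_\tau(n)\|_{L^{80}}\le C(n/\tau)^{1/80}\beta_\tau$ for $n\ge\tau$.

Let $\zeta^\tau$ be the centered version of $u(\tau)-p*u(\tau^-)$, where $p$ is the free kernel for duration $\tau-\tau^-$ in the state $m_{\tau^-}$. For every scale $s$,

$$u(s)-m_s=P*(u(0)-m_0)+\sum_{\tau\le s}P^\tau*\zeta^\tau, \tag{18}$$

where $P$ and $P^\tau$ are deterministic probability kernels.

**Lemma B.8 (The error from one scale).** *Suppose that $\tau=\tau_0$, or that (17) holds at $\tau^-$. Then:*

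1. *$|m_\tau-m_{\tau^-}|\le C\beta_\tau^2$.*
2. *For every $n$, $\ \big\|\max_{I\subset[-n,n]}|\sum_I\zeta^\tau|\big\|_{L^2}\le C\mu_\tau(1+\sqrt{n/\tau})$, where $I$ ranges over intervals.*
3. *For $n\ge\tau$, all intervals $I\subset[-n,n]$ satisfy $|\sum_I\zeta^\tau|\le\Xi+\Xi'\sqrt{|I|/\tau}$, where $\|\Xi\|_{L^{40}}+\|\Xi'\|_{L^{80}}\le C\mu_\tau(n/\tau)^{1/20}$.*

*Parts 2 and 3 remain true after convolution with a deterministic probability kernel.*

*Proof.* Cut $\mathbb Z$ into blocks of length $\lceil C_1\tau\rceil$, with $C_1$ large. Let $\xi_i$ be the sum of the uncentered error over block $i$. Let $\xi_i^*$ be its largest absolute sum over a subinterval of that block.

Localize at depth $\tau^-$ and apply Lemma B.7(a). This gives $\|\xi_i^*\|_{L^{40}}\le\mu:=C\mu_\tau$. At the first scale we use $\epsilon\le C\beta_{\tau_0}$. Taking the mean of $\xi_i$ proves part 1.

The variable $\xi_i$ does not depend on later blocks of the prompt. By Lemma B.2 and $\tau\ge1/\epsilon$, changing the prompt in blocks $\le i-k$, for $k\ge2$, changes $\xi_i$ by at most $\mu e^{-k}$.

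For part 2, let $\mathcal F_j$ be generated by the blocks $\le j$ of the prompt. Write

$$\xi_i-\mathbb E\xi_i=\sum_{k\ge0}\big(\mathbb E[\xi_i\mid\mathcal F_{i-k}]-\mathbb E[\xi_i\mid\mathcal F_{i-k-1}]\big).$$

For fixed $k$ the terms are martingale differences in $i$, of $L^2$ norm at most $C\mu e^{-k}$. Doob's inequality bounds the maximal sum over $N$ blocks by $C\mu\sqrt N$ in $L^2$. The incomplete blocks at the two ends contribute at most $2\max_i\xi_i^*+C\mu$, which obeys the same bound.

For part 3, there are $N\le Cn/\tau$ relevant blocks. Clip each $\xi_i$ to $[-H,H]$, where $H=2\mu N^{1/40}$. A sum of $k$ consecutive clipped variables has bounded differences in the prompt blocks, with sum of squares at most $CH^2k$. McDiarmid's inequality and a union bound control all such centered sums by $\Xi'\sqrt k$, where $\|\Xi'\|_{L^{80}}\le CH\sqrt{\log(2N)}$.

Let $\tilde\xi_i$ be the conditional mean of $\xi_i$ given blocks $i-1$ and $i$. The part removed by clipping is at most $T_i=|\tilde\xi_i|\mathbf 1\{|\tilde\xi_i|>H/2\}$. The $T_i$ with indices of one parity are independent, and

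$$\sum\mathbb ET_i\le H,\qquad \sum\mathbb ET_i^{40}\le H^{40}.$$

Rosenthal's inequality gives $\|\sum T_i\|_{L^{40}}\le CH$. Also $\|\max_i\xi_i^*\|_{L^{40}}\le H$. These terms and their means form $\Xi$.

The last assertion follows by averaging over shifts, using stationarity and the triangle inequality. ∎

**Proposition B.9.** *If $\epsilon_0$ is small enough, (17) holds at every scale.*

*Proof.* *Scales $\tau\le\epsilon^{-7/2}$.* Replace the prompt outside $[-\epsilon^{-4},\epsilon^{-4}]$ by $m_0$. By Lemma B.2 this has a negligible effect. Put $\hat u(s)=p_s*(u(0)-m_0)$, using the kernel at $m_0$. By (9), $\|\nabla^kp_s\|_{\ell^2}\le C\delta_s^{k+1/2}$. Hoeffding's inequality gives

$$\|\nabla^k\hat u(s)\|\le\epsilon^{0.99}\delta_s^{k+1/2}\qquad(k=0,1;\ s\le\epsilon^{-7/2}),$$

except with probability smaller than any power of ε. A union bound over polynomially many positions and depths suffices, since $\hat u$ is Lipschitz in depth and decays exponentially far from the window.

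The remainder $z=u-m_0-\hat u$ solves $\partial z=\mathcal L[u]z+(\mathcal L[u]-\mathcal L_0)\hat u$. Hence

$$\|z(\tau)\|\le C\int_0^\tau(\|\hat u\|+\|z\|)\,\|\nabla\hat u\| .$$

Here $\int\|\nabla\hat u\|\le1$, so Grönwall's inequality gives $\|z\|\le\epsilon^{1.9}$. Thus $\|u(\tau)-m_0\|\le\epsilon^{0.99}\tau^{-1/4}+\epsilon^{1.9}\le2\epsilon^{1/5}\beta_\tau$ on this event. Since $|m_\tau-m_0|\le\mathbb E|u_0(\tau)-m_0|$, (17) follows.

*Scales $t>\epsilon^{-7/2}$.* Assume (17) at all smaller scales. Let $s=t/Q$, where $Q$ is a large power of 2 to be fixed. Apply Lemma B.8(3) to the sum in (18), and Hoeffding's inequality to its first term. All intervals $I\subset[-Ct,Ct]$ then satisfy

$$\Big|\sum_I(u(s)-m_s)\Big|\le\Xi_1+\Xi_2\sqrt{|I|},\qquad \|\Xi_1\|_{L^{40}}\le C\mu_tQ^{-7/20},\qquad \|\Xi_2\|_{L^{80}}\le C\epsilon t^{1/20}.$$

Localize at depth $s$ with the constant $m_s$. Apply Lemma B.7 from depth $s$ to depth $t$, with $\beta=Y_s(Ct)+2t^{-1/2}$. Note that $\beta\le C\epsilon$ and $\|\beta\|_{L^{80}}\le C_Q\beta_t$.

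For $|l|\le t$ put $d=l-v(m_s)(t-s)-X_s$. In part (b), bound $\min F$ by the value of $F$ at the vertex of the parabola. Young's inequality then gives

$$\mathbf Ed^2/t\le C\big(\Xi_1+\Xi_2^{4/3}t^{1/3}+\beta^3t\log(1/\beta)+\beta\sqrt t\big).$$

By part (c),

$$\max_{|l|\le t}|u_l(t)-m_s|^2\le C\big(\Xi_1/t+\Xi_2^{4/3}t^{-2/3}+\beta^3\log(1/\beta)+\beta t^{-1/2}\big).$$

Divided by $\beta_t^2$, the $L^{40}$ norms of these four terms are at most

$$CQ^{-7/20},\qquad C\epsilon^{2/15},\qquad C_Q\,\epsilon\log(1/\epsilon),\qquad C_Q(\epsilon^3t)^{-1/5}\le C_Q\,\epsilon^{1/10}.$$

Choose $Q$, and then $\epsilon_0$, so that their sum is at most $1/4$. Since $|m_t-m_s|\le\mathbb E|u_0(t)-m_s|$, this proves (17) at scale $t$. ∎

### B.6 Proof of Theorem 3.5

By Lemma B.2 and $l_t\ge Ct$, we may replace the prompt dynamics by the bulk dynamics. By stationarity we may then take $l_t=0$. The limit is a point mass, so by (5) it suffices to treat $\Pi$.

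*Step 1: the two constants.* By Lemma B.8(1), $m_\tau$ converges along the scales to some $m_\infty$, with $|m_\tau-m_\infty|\le C\beta_\tau^2$. Put $v_\infty=v(m_\infty)$.

We use the following invariance principle [4, Theorem 21.1]. Consider a bounded stationary sequence that is a function of an i.i.d. sequence, and suppose its $L^2$ errors of approximation by finite windows are summable. Then its asymptotic variance exists. If that variance is positive, the rescaled centered partial sums converge to Brownian motion.

By Lemma B.2 this applies to each $u(\tau)$. Let $\gamma_\tau^2$ be its asymptotic variance. Convolution with a fixed free kernel does not change this variance, so Lemma B.8(2) gives

$$|\gamma_\tau-\gamma_{\tau^-}|\le C\mu_\tau\tau^{-1/2}=C\epsilon^{6/5}\tau^{-1/10}.$$

These bounds are summable over scales, and $\gamma_0\ge c\epsilon$. So all $\gamma_\tau$ are positive, and they converge to $\gamma=\gamma_0+O(\epsilon^{6/5})>0$. Put $\varsigma=v'(m_\infty)\gamma$. Taylor's formula gives the stated estimates for $v_\infty$ and $\varsigma$.

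*Step 2: Brownian prefix sums.* From now on ε is fixed. Given $t$, choose a scale $s\in(t^{4/5}/2,t^{4/5}]$. Let $\Sigma_j$ be the two-sided partial sums of $u(s)-m_s$, measured from the position $\lfloor-v_\infty(t-s)\rfloor$. We claim that

$$\ell^{-1/2}\,\Sigma_{\lfloor z\ell\rfloor}\ \longrightarrow\ -\gamma W(z) \tag{19}$$

in distribution, locally uniformly in $z$.

Start the decomposition (18) at a fixed scale $\tau_1$ in place of 0. Its first term is $u(\tau_1)-m_{\tau_1}$ convolved with a kernel of standard deviation $O(\sqrt s)$. By stationarity we may center this kernel. By Lemma B.2 and McDiarmid's inequality, a shift by $k$ changes the partial sums on $[-n,n]$ by at most $C_{\tau_1}\sqrt{|k|\log n}$ in expected supremum. For $n=O(\ell)$ the convolution therefore changes them by $o(\sqrt\ell)$. So the first term satisfies the invariance principle with constant $\gamma_{\tau_1}$.

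By Lemma B.8(2), the other terms contribute $O(s^{2/5}+\tau_1^{-1/10}\sqrt n)$ in $L^2$. Here $s^{2/5}\le t^{0.32}=o(\sqrt\ell)$. Letting $t\to\infty$ and then $\tau_1\to\infty$ proves (19).

The full decomposition (18) also gives $\|\max_{|j|\le n}|\Sigma_j|\|_{L^2}\le C\sqrt n$ for all $n\ge\ell$, once $t$ is large. Summing over dyadic $n$ shows that

$$\sup_j\frac{|\Sigma_j|}{\sqrt\ell\,(1+|j|/\ell)}\quad\text{is tight.} \tag{20}$$

*Step 3: the walk from depth $t$ to depth $s$.* By (17), $\|Y_s(Ct)\|_{L^{80}}=O(t^{-0.2375})$. With probability tending to one, we may therefore localize at depth $s$ and apply Lemma B.7 with $m=m_s$ and $\beta=t^{-0.23}$. The error in part (b) is

$$O(t^{0.31}\log t+t^{0.27})=o(\sqrt\ell).$$

Also $|v(m_s)-v_\infty|\,t=O(t^{0.52})=o(\ell)$.

Start the walk at $l(y)$, and use the variable $z=(j+v_\infty(t-s))/\ell$. Our choice of $\ell$ makes $\ell^2/(2t)=\varsigma\sqrt\ell$. By (19), up to an additive constant,

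$$\frac{F(j)}{\varsigma\sqrt\ell}\ \longrightarrow\ (z-y)^2-W(z).$$

Along any subsequence, pass to a further subsequence and a Skorokhod representation. We may then assume that this convergence is almost sure and locally uniform, and that the quantity in (20) stays bounded. The rescaled functions are then bounded below by $z^2/2$ minus a finite random constant.

The limit has the unique minimizer $G(y)$, and the mean excess of the rescaled $F(X_s)$ over its minimum tends to zero. Hence the law of $(X_s+v_\infty(t-s))/\ell$ under $\mathbf P$ converges to $\delta_{G(y)}$, with bounded second moment. This holds simultaneously for the finitely many values of $y$.

The error in Lemma B.7(c) is $O(t^{0.54})=o(\ell)$. Therefore

$$\frac{t}{\ell}\,v'(m_s)\big(u_{l(y)}(t)-m_s\big)\ \longrightarrow\ y-G(y).$$

Taylor's formula and the bound on $v(m_s)-v_\infty$ give the second limit in the theorem.

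*Step 4: the walk from depth $s$ to depth 0.* By (8), the walk stays in $[-Ct,Ct]$ except with probability $e^{-t}$. For a scale $\tau<s$ and a depth $s'\in[\tau,2\tau]$, the martingale property gives

$$\mathbf E|M_{s'}-m_\infty|\le\mathbf E|M_\tau-m_\infty|\le Y_\tau(Ct)+C\beta_\tau^2+Ce^{-t}.$$

Summing over scales and using (17), we obtain

$$\mathbb E\,\mathbf E\int_0^s|v(M)-v_\infty|=O\big(t^{1/80}s^{7/10}\big)=O(t^{0.58})=o(\ell).$$

Lemma B.3, applied from $(X_s,s)$, now shows that $X_0=X_s-v_\infty s+o(\ell)$ in probability. So the law of $(X_0+v_\infty t)/\ell$ under $\mathbf P$ converges to $\delta_{G(y)}$, jointly with the limits of Step 3. This is the first limit in the theorem. ∎
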